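# Sharp Storage–Loss Trade-offs for Peer-to-Peer Video-on-Demand Systems with Large Catalogues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss network model of a peer-to-peer video-on-demand system with external requests. There are $\alpha B$ contents and $B$ boxes, each storing $M$ contents and uploading $U$ streams. Ongoing streams may be moved between boxes, and $B\to\infty$ first. Tan and Massoulié proved that, for finitely many popularity classes and load $\rho<1$, the loss can be made to vanish as $M\to\infty$. We determine how fast, over all placements and acceptance rules. For finitely many classes, we find the least avoidable loss up to a factor $1+o(1)$ when $\rho\le1$, and up to a constant factor when $\rho>1$. It equals $\exp(-(UM/\alpha)\log M+O(M))$ for $\rho<1$ and $\exp(-\nu_1M+o(M))$ for $\rho\ge1$, where $\nu_1$ is the largest request rate. For arbitrary popularities and fixed $\rho<1$, we give a placement that is optimal up to an additive constant in storage. For Zipf popularities with exponent in $(0,1)$, the storage needed for avoidable loss $\epsilon$ is asymptotic to $(\alpha/U)\log(1/\epsilon)/\log\log(1/\epsilon)$ when $\rho\le1$, and is $\log^*(1/\epsilon)+O(1)$ when $\rho>1$.

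## I. Introduction

A video provider can relieve its data centers by storing contents on small boxes near the users. The uplink of a box is useful only when the box holds something that is in demand. It is therefore important to know how much storage is needed to make a given share of the bandwidth usable.

We address this question in the Distributed Server Network model of Tan and Massoulié [1]. A request is either served at once by a box, possibly after other streams have been moved ("repacking"), or it is lost to the data center. Their large catalogue theorem [1, Theorem 3] treats finitely many popularity classes and load $\rho<1$. It says that random placement in proportion to popularity has a rejection probability that tends to zero as the storage $M$ grows. It does not identify the best rate of decay or cover $\rho\ge1$, and Zipf popularities are raised there as an open question.

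We prove the following, always with repacking allowed and in the limit of many boxes.

- **Content classes (Theorem 1).** As $M\to\infty$, we find the optimal avoidable loss within a factor $1+o(1)$ for $\rho\le1$, and within a constant factor for $\rho>1$. Below capacity it decays faster than exponentially, whereas the loss of the placement in [1] decays only exponentially (Corollary 1).
- **Arbitrary popularities, $\rho<1$ (Theorem 2).** Any loss level that some scheme reaches with $M$ slots is reached by a simple random placement with $M+O(1)$ slots. The number of streams moved per request does not depend on the system size.
- **Zipf popularities with exponent in $(0,1)$ (Theorem 3).** We find the necessary storage to leading order at every fixed load. In overload it is an iterated logarithm.

Section II discusses earlier work and Section III sets up the model. Section IV gives general bounds on the loss. They are applied to content classes in Section V and to general popularities in Section VI. The longer proofs are in the Appendix.

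## II. Related Work

The closest work after [1] is by Leconte, Lelarge and Massoulié [2]. For randomly filled caches and unit upload capacity, they computed the limiting size of a maximum matching between a batch of requests and the servers. They showed that its inefficiency is exponentially small in the storage, even at critical load, and they optimized the replication ratios. The ideas that replication should be nearly uniform in underload, and should favor the most popular contents in overload, go back to this work. The matching formula was extended to general capacities in [3]. We treat the dynamic loss network, in which an accepted request cannot be dropped later, and we optimize over all placements. We also obtain the loss itself and not only its exponent.

The same authors [4] studied operation without repacking through a mean-field approximation, which predicts exponential decay. Mukhopadhyay et al. [5] proved asymptotic optimality without repacking for a fixed catalogue. Moharir and Karamchandani [6] obtained order-optimal replication for Zipf exponents above one, in a slotted model.

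Chen et al. [7] found order-optimal sparse graphs for the static process flexibility problem. Li et al. [8] recently proved that random regular graphs have the optimal degree for that problem to leading order, in a minimax sense over bounded demands. Their lower bound counts isolated supply nodes, and our Lemma 1(b) refines this standard argument. Their results concern one round of demand.

We borrow several other ideas. The per-content Erlang bound and the coupling with Erlang systems appear in [1]. Deriving short augmenting paths from expansion is classical; see Motwani [9]. Tower-type recursions like the one behind Theorem 3 occur in parallel load balancing [10].

## III. Model Description

There are $B$ boxes, each with $M$ storage slots and able to serve $U$ requests at a time, where $U$ is a positive integer. The catalogue $\mathcal C$ has at most $\alpha B$ contents. Requests for content $c$ form independent Poisson processes of rate $\nu_c$, and each service lasts one time unit. For a vector $a$ we write $a(S)=\sum_{c\in S}a_c$. The load is $\rho=\nu(\mathcal C)/(UB)$.

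A placement is fixed in advance and gives content $c$ a number $d_c$ of replicas. Let $\Gamma(S)$ be the set of boxes holding some content of $S$. Let $\mathcal J_b$ be the set of contents at box $b$, and $\mathcal J(R)=\bigcup_{b\in R}\mathcal J_b$. By Hall's theorem, a vector $n$ of ongoing requests is feasible if and only if
$$\Delta(S):=U|\Gamma(S)|-n(S)\ge0\qquad\text{for all }S\subseteq\mathcal C.$$
A *scheme* consists of a placement and an acceptance rule that keeps $n$ feasible. Accepted requests may be moved but not interrupted. The *loss rate* and the *avoidable loss* of a scheme are
$$\ell=\limsup_{T\to\infty}\frac{\mathbb E[\text{rejections in }[0,T]]}{BT},\qquad \phi=\ell-U(\rho-1)^+.$$
The rejection probability is $\ell/(\rho U)$. For $\rho\ge1$, $\phi$ is the mean unused bandwidth per box.

Let $\phi^*(M)$ be the lower or upper limit, as $B\to\infty$, of the infimum of $\phi$ over all schemes. Our statements hold for both choices. Let $M^*(\epsilon)$ be the least $M$ with $\phi^*(M)\le\epsilon$. The terms "w.h.p." (with high probability) and $o_B(1)$ refer to $B\to\infty$ with the other parameters fixed. We ignore the rounding of catalogue and class sizes.

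The Erlang function is $E(\nu,k)=\Pr(\mathrm{Poi}(\nu)=k)/\Pr(\mathrm{Poi}(\nu)\le k)$. We use two standard facts.

**(F1)** $E(\nu,k)$ is increasing in $\nu$, and is decreasing and convex in $k$ [13]. It lies between $\Pr(\mathrm{Poi}(\nu)=k)$ and $\Pr(\mathrm{Poi}(\nu)\ge k)$.

**(F2)** Suppose that requests are accepted whenever this respects a fixed family of constraints $n(S)\le W_S$. Then the stationary law of $n$ is that of independent $\mathrm{Poi}(\nu_c)$ variables conditioned on the constraints, for both constant and exponential durations of mean one [11], [12].

We also use $\Pr(\mathrm{Poi}(\mu)\ge a)\le(e\mu/a)^a$ and $\Pr(\mathrm{Poi}(\mu)\le\mu/2)\le e^{-\mu/8}$. Finally, put
$$g(\sigma)=\mathbb E(U-\mathrm{Poi}(\sigma))^+ .$$
Since $-g'(\sigma)=\Pr(\mathrm{Poi}(\sigma)<U)\le g(\sigma)$, the function $g$ is decreasing and convex, and $g(\sigma-\eta)\le e^\eta g(\sigma)$ for $0\le\eta\le\sigma$. Moreover $g(\sigma)\ge e^{-\sigma}$, and $g(\sigma)\sim\sigma^{U-1}e^{-\sigma}/(U-1)!$ as $\sigma\to\infty$.

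## IV. General Bounds on the Loss

### A. Two Unavoidable Sources of Loss

A content may run out of boxes, and a box may run out of requests.

**Lemma 1.** Every scheme, even one whose acceptance rule knows the future, satisfies:

(a) $\ell\ge B^{-1}\sum_c\nu_cE(\nu_c,Ud_c)$;

(b) $\ell-U(\rho-1)\ge B^{-1}\sum_b g(\nu(\mathcal J_b\setminus H))-\nu(H)/B$ for every $H\subseteq\mathcal C$. ◇

*Proof.* (a) Let $k=Ud_c$; the case $k=0$ is trivial. The acceptance times $a_1<a_2<\cdots$ for $c$ satisfy $a_i\ge a_{i-k}+1$. Feed the same arrivals to an Erlang system with $k$ servers. Its $i$th acceptance time $a_i'$ is the first arrival after $a'_{i-1}$ that is at least $a'_{i-k}+1$. By induction $a_i'\le a_i$. So the scheme rejects at least as many requests as the Erlang system, whose loss rate is $\nu_cE(\nu_c,k)$.

(b) Every request in service arrived during the last time unit. Hence at any time after 1, box $b$ serves on average at most $U-g(\nu(\mathcal J_b\setminus H))$ requests for contents outside $H$. On average at most $\nu(H)$ requests for $H$ are in service. The long-run acceptance rate equals the time average of the number in service, which gives (b). ∎

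### B. The Pooled Random Placement

The following placement makes other sources of loss negligible in the regimes we study.

---

**Pooled Random Placement**

Choose a set $\mathcal A$ of contents to be served, and their replica numbers $d_c$. Divide the slots and the replicas among one or more *pools*. Each pool must have at least as many slots as replicas. Each box must own between one half and twice the per-box average number of slots of each pool. Independently for each pool, map its replicas to its slots by a uniformly random injection.

---

Requests for contents outside $\mathcal A$ are rejected. The placement is *$K$-rich* if $d_c\ge K(1+\nu_c)$ for all $c\in\mathcal A$.

A *demand vector* $N=(N_c)_{c\in\mathcal A}$ has independent nonnegative integer coordinates and is independent of the placement. We require that $N_c\le Ud_c$ and that $N_c$ be stochastically smaller than $\mathrm{Poi}(\nu_c)$. Its nearly saturated coordinates are controlled by a number $q\in(0,1/2]$, not depending on $B$, such that
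$$\sum_{c\in\mathcal A}\Pr\big(N_c\ge U(d_c-1)\big)\le qB.\tag{1}$$

**Lemma 2.** For $\alpha>0$ and $y\in(0,1)$ there is $K=K(\alpha,y)\ge4$ with the following property. Take a $K$-rich pooled random placement and a demand vector satisfying (1). There is a random variable $V\ge0$, determined by the placement and $N$, with
$$\mathbb EV\le(150q^{7/4}+o_B(1))B,$$
such that w.h.p. every $S\subseteq\mathcal A$ with $|\Gamma(S)|\le(1-y)B$ satisfies:

(i) $N(S)\le B/8$;

(ii) for every feasible $n\le N$, with $Z=\{c\in\mathcal A:n_c=Ud_c\}$ and $\lambda=K\log(1/q)$,
$$d(S\setminus Z)\le V+\lambda\Delta(S).$$

The bounds on the error terms depend only on $\alpha$, $y$, $q$ and $B$. ◇

The proof is in Appendix A. The important point is that the exponent $7/4$ exceeds one. Congestion involving several contents is much rarer than the saturation of a single content.

### C. Performance Below Capacity

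**Proposition 1.** Let $\rho\le\rho_0<1$ and $y=(1-\rho_0)/2$. Take a $K(\alpha,y)$-rich pooled random placement such that (1) holds for $N_c=\min(\mathrm{Poi}(\nu_c),Ud_c)$. There is $D=O(\log^2(1/q))$ with the following property. If requests for $\mathcal A$ are accepted whenever moving at most $D$ streams suffices, then, averaging over the placement,
$$\mathbb E\ell\le\frac{\nu(\mathcal C\setminus\mathcal A)}B+\frac1B\sum_{c\in\mathcal A}\nu_c\Pr(\mathrm{Poi}(\nu_c)\ge Ud_c)+O(q^{3/2})+o_B(1).$$
The implied constants depend only on $\alpha,\rho_0,U$. The last term is uniform given these and $q$. ◇

*Proof.* Fix a time after 1. Let $N_c$ be the number of arrivals for $c$ in the last time unit, truncated at $Ud_c$. Then $N$ is a demand vector and $n\le N$. Let $T_0$ be the set of full boxes. Since $U|T_0|\le N(\mathcal A)$, w.h.p. $|T_0|\le(1-y)B$. Define
$$S_j=\{c\in\mathcal A:\Gamma(\{c\})\subseteq T_j\},\qquad T_{j+1}=\{b\in T_0:b\text{ serves only contents of }S_j\}.$$
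Both sequences decrease. A box holding some $c\in Z$ is full of requests for $c$, so by induction $\Gamma(Z)\subseteq T_j$ for all $j$.

If $c\in\mathcal A\setminus S_j$, then some box holding $c$ either is not full or, when $j\ge1$, serves a content outside $S_{j-1}$. Iterating gives a chain of at most $j$ moves that ends at a box with spare bandwidth. A shortest such chain has distinct boxes and can be carried out. Hence only contents of $S_D$ can be refused within $\mathcal A$.

Put $u_j=|T_j\setminus\Gamma(Z)|$. We have $|\Gamma(S_j)|\le|T_j|$ and $n(S_j)\ge U|T_{j+1}|$, so $\Delta(S_j)\le U(u_j-u_{j+1})$. Also $T_{j+1}\setminus\Gamma(Z)\subseteq\Gamma(S_j\setminus Z)$. By Lemma 2, w.h.p.
$$u_{j+1}\le d(S_j\setminus Z)\le V+\lambda U(u_j-u_{j+1})\quad\text{for all }j.\tag{2}$$
This gives $u_{j+1}-V\le\frac{\lambda U}{1+\lambda U}(u_j-V)$. For $D=\lceil2(1+\lambda U)\log(1/q)\rceil$ we obtain $u_D\le V+q^2B$. Using (2) again,
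$$\nu(S_D\setminus Z)\le d(S_D\setminus Z)\le(1+\lambda U)(V+q^2B).$$
The right side has mean $(O(q^{3/2})+o_B(1))B$. Contents of $Z$ have $N_c=Ud_c$, which accounts for the second term of the bound. When the high-probability events fail, the rejection rate is at most $UB$. ∎

### D. Performance at Any Load

At or above capacity, almost all boxes could be blocked together. We use the following rule to prevent this.

---

**Capped Acceptance Rule**

Fix probabilities $\theta_c$ and integer caps $k_c\le Ud_c$. Retain each request for $c\in\mathcal A$ independently with probability $\theta_c$. Accept a retained request if $n_c<k_c$ and the resulting vector is feasible.

---

The associated demand vector has $N_c$ distributed as $\mathrm{Poi}(\theta_c\nu_c)$ conditioned to be at most $k_c$. Direct computation gives $\mathbb EN_c=\theta_c\nu_c\Pr(N_c<k_c)$ and
$$\operatorname{Var}N_c=\mathbb EN_c-\theta_c\nu_c\Pr(N_c=k_c)(k_c-\mathbb EN_c)\le\nu_c.$$
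Define the largest shortage of demand over small sets of boxes:
$$X=\max_{|R|\le yB}\big(U|R|-N(\mathcal J(R))\big).$$

**Proposition 2.** Fix $\rho$ and $y$. Use a $K(\alpha,y)$-rich pooled random placement and a capped rule whose demand vector satisfies (1). Suppose that $X\le\xi B$ w.h.p. and $\mathbb EN(\mathcal A)\le(U-\xi')B$, for constants $\xi<\xi'$. Then the acceptance rate, averaged over the placement, is at least
$$\mathbb EN(\mathcal A)-(150q^{7/4}+o_B(1))B.$$
◇

If $k_c\le U(d_c-2)$ for all $c$, then $q$ can be taken arbitrarily small.

*Proof.* By (F2) we may take exponential durations. Feed the retained requests also to independent Erlang systems with $k_c$ servers and states $N_c$. When $n_c=N_c$, let departures occur together. In that case an arrival that raises $n_c$ also raises $N_c$. So for each placement the stationary laws can be coupled with $n\le N$.

The function $\Delta$ is submodular and nonnegative. Hence the union $S^*$ of its zeros satisfies $\Delta(S^*)=0$. One more request for $c$ is infeasible exactly when $c\in S^*$. Let $R$ be the set of boxes outside $\Gamma(S^*)$. Then
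$$U(B-|R|)=n(S^*)\le N(\mathcal A)-N(\mathcal J(R)).$$
By Chebyshev's inequality, $N(\mathcal A)<(U-\xi)B$ w.h.p. Thus w.h.p. $U|R|-N(\mathcal J(R))>\xi B\ge X$, which forces $|R|>yB$. Lemma 2 then gives $\nu(S^*\setminus Z)\le V$.

A retained request is refused only if $N_c=k_c$ or $c\in S^*\setminus Z$. The acceptance rate is therefore at least $\sum_c\theta_c\nu_c\Pr(N_c<k_c)-\mathbb EV-o_B(1)B$. ∎

## V. Optimal Content Placement with Content Classes

### A. The Optimal Loss

We now take the large catalogue model of [1]. Class $i$ has $\alpha_iB$ contents of rate $\nu_i$, where $\nu_1>\cdots>\nu_I>0$ and the $\alpha_i>0$ are fixed. Thus $\alpha=\sum_i\alpha_i$ and $\rho=\sum_i\alpha_i\nu_i/U$.

Let $f_i(d)=\nu_iE(\nu_i,Ud)$ for integer $d$, extended linearly between integers. If the differences $\nu_1-\nu_i$ generate a group $h\mathbb Z$ with $h>0$, let $g_M$ be the linear interpolation of $g$ between the points of $\nu_1M+h\mathbb Z$. Otherwise let $g_M=g$. Define
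$$\Lambda(M)=\min\sum_i\alpha_if_i(\bar d_i),\qquad \Psi(M)=\min\max\Big\{\sum_i\alpha_if_i(\bar d_i),\ g_M\Big(\sum_i\alpha_i\nu_i\bar d_i\Big)\Big\}.$$
Both minima are over real $\bar d_i\ge0$ with $\sum_i\alpha_i\bar d_i=M$. They are convex programs in $I$ variables.

**Theorem 1.** In the class model, the following hold as $M\to\infty$.

(i) If $\rho<1$, then $\phi^*(M)=(1+O(1/M))\Lambda(M)$, and
$$\log\Lambda(M)=-\frac{UM}{\alpha}\log M+O(M).$$
This is attained with $O(M^2\log^2M)$ moves per request.

(ii) If $\rho=1$, then $\phi^*(M)=(1+o(1))\Psi(M)$, and
$$\log\Psi(M)=-\nu_1M+(\kappa+o(1))\frac M{\log M},\qquad\kappa=\frac{\nu_1}U\sum_i\alpha_i(\nu_1-\nu_i).$$

(iii) If $\rho>1$, then $\phi^*(M)=\Theta(M^{U-1}e^{-\nu_1M})$. If also $\alpha_1\nu_1\ge U$, then $\phi^*(M)=(1+o(1))g(\nu_1M)$. ◇

The optimal placement changes abruptly at $\rho=1$. Below capacity, every content receives about $M/\alpha$ replicas, whatever its popularity. At capacity, each content outside class 1 receives about $\nu_1M/(U\log M)$ replicas, and class 1 takes almost all the storage.

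*Proof.* For the lower bounds we may assume that each box holds $M$ distinct contents, since a rule can ignore added replicas. Let $\bar d_i$ be the mean replica number in class $i$. Lemma 1(a) and Jensen's inequality give $\ell\ge\sum_i\alpha_if_i(\bar d_i)$.

The numbers $\nu(\mathcal J_b)$ have mean $\sum_i\alpha_i\nu_i\bar d_i$, and $g$ agrees with the convex function $g_M$ at each of them. For $\rho\ge1$, Lemma 1(b) with $H=\emptyset$ therefore gives
$$\phi\ge g_M\Big(\sum_i\alpha_i\nu_i\bar d_i\Big)\ge g(\nu_1M).$$
This proves the lower bounds $\Lambda(M)$, $\Psi(M)$ and $g(\nu_1M)$ in the three cases.

Now let $\rho<1$. By (F1) and Stirling's formula,
$$-\log f_i(d)=Ud\log d+O(d)\qquad(d\ge1).\tag{3}$$
Some class always has $\bar d_i\le M/\alpha$, and the choice $\bar d_i=M/\alpha$ for all $i$ is allowed. This gives the estimate of $\log\Lambda$. At a minimizer $f_i(\bar d_i)\le\Lambda/\alpha_i$, so $\bar d_i\ge(1-o(1))M/\alpha$ for all $i$. Hence $\bar d_i\sim M/\alpha$.

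Use one pool, and give the contents of class $i$ either $\lfloor\bar d_i\rfloor$ or $\lceil\bar d_i\rceil$ replicas, with total $\lfloor\alpha_i\bar d_iB\rfloor$. This placement is $K$-rich for large $M$. For fixed $\nu$ and large $k$,
$$\Pr(\mathrm{Poi}(\nu)\ge k)=(1+O(1/k))E(\nu,k),\qquad\Pr(\mathrm{Poi}(\nu)\ge k-U)=O(k^U)E(\nu,k).\tag{4}$$
So Proposition 1 applies with $q$ equal to a constant times $M^U\Lambda$. Since $q^{3/2}=o(\Lambda/M)$, part (i) follows. The rest of (ii) and (iii) is proved in Appendix B. ∎

### B. The Cost of Proportional Placement

The placement of [1, Theorem 3] fills each slot independently with a content drawn in proportion to its rate. Put $\mu_i=\nu_iM/(\rho U)$.

**Corollary 1.** In the class model with $\rho<1$, the limiting expected loss rate of this placement, under the best acceptance rule, is
$$(1+o(1))\sum_i\alpha_i\,\mathbb Ef_i(\mathrm{Poi}(\mu_i))=\exp\Big(-(1+o(1))\frac{\nu_IM}{\rho U}\Big)$$
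as $M\to\infty$. ◇

To reach loss $\epsilon$, proportional placement therefore needs more storage than the optimum by a factor of order $\log\log(1/\epsilon)$.

*Proof.* The empirical law of the replica numbers in class $i$ converges in probability to $\mathrm{Poi}(\mu_i)$. Lemma 1(a) gives the lower bound.

Given the replica numbers, the placement is a pooled random placement with one pool. Serve only the contents with $d_c\ge K(1+\nu_1)$. We have $\Pr(\mathrm{Poi}(\nu_i)\ge U(d-1))=O(e^{-3d})$ and $\mathbb Ee^{-3\mathrm{Poi}(\mu)}\le e^{-0.9\mu}$. So (1) holds w.h.p. with $q=O(e^{-0.9\mu_I})$. The sum in the statement is at least $\alpha_I\nu_Ie^{-\mu_I}$, so $q^{3/2}$ is negligible.

By (4), the remaining charge to a class $i$ content in Proposition 1 is $(1+O(1/d))f_i(d)$ when its replica number $d$ is large. Bounded values of $d$ contribute negligibly, because $\Pr(\mathrm{Poi}(\mu_i)<k)=o(\Pr(\mathrm{Poi}(\mu_i)=k))$ for each fixed $k$. Finally, $f_i(d)=O(e^{-ad})$ for every fixed $a$, and $f_i(0)=\nu_i$. This gives the exponent. ∎

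## VI. Optimal Content Placement for General Popularities

### A. Arbitrary Popularities Below Capacity

**Theorem 2.** For all $\alpha$, $U$ and $\rho_0<1$ there is a constant $K^*$ such that the following holds. Let $\epsilon\in(0,1/2)$ and $B\ge B_0(\alpha,U,\rho_0,\epsilon)$. Take any $M$, and any rates on at most $\alpha B$ contents with $\rho\le\rho_0$. Suppose that some nonnegative integers $d_c^0$ satisfy
$$\sum_cd_c^0\le MB,\qquad\sum_c\nu_cE(\nu_c,Ud_c^0)\le\epsilon B.\tag{5}$$
Then a one-pool random placement with $M+K^*$ slots per box has $\mathbb E\ell\le\epsilon$, with $O(\log^2(1/\epsilon))$ moves per request. ◇

By Lemma 1(a), condition (5) holds whenever any scheme with $M$ slots has $\ell\le\epsilon$. So the separable problem (5) determines the necessary storage up to an additive constant.

*Proof.* Put $d_c=d_c^0+\lceil K'(1+\nu_c)\rceil$, where $K'\ge K(\alpha,(1-\rho_0)/2)$. This needs at most $K^*=\lceil K'(\alpha+U)+\alpha\rceil$ extra slots per box.

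Fix $c$, and write $\nu=\nu_c$, $k=Ud_c^0$ and $r=U(d_c-1)-k\ge K'(1+\nu)-1$. Then
$$\Pr(\mathrm{Poi}(\nu)\ge k+r)\le E(\nu,k)\sum_{j\ge r}\frac{\nu^j}{j!}\le\nu E(\nu,k)\sum_{j\ge r-1}\frac{\nu^j}{j!}\le\nu E(\nu,k)e^{e\nu-r+1}.$$
Since $K'\ge4$, it follows with $\eta=e^{2-K'}$ that
$$(1+\nu_c)\Pr\big(\mathrm{Poi}(\nu_c)\ge U(d_c-1)\big)\le\eta\,\nu_cE(\nu_c,Ud_c^0).$$
Proposition 1 applies with $q=\eta\epsilon$ and gives $\mathbb E\ell\le\eta\epsilon+O((\eta\epsilon)^{3/2})+o_B(1)$. Choose $K'$, independently of $\epsilon$, so that the first two terms total at most $\epsilon/2$. Then take $B$ large. ∎

### B. Zipf Popularities at Every Load

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most one.

**Theorem 3.** Fix $s\in(0,1)$, $\alpha$, $U$ and $\rho>0$. Let $\nu_c$ be proportional to $c^{-s}$ for $1\le c\le\alpha B$, with load $\rho$. As $\epsilon\to0$,
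$$M^*(\epsilon)=\begin{cases}(1+o(1))\dfrac\alpha U\,\dfrac{\log(1/\epsilon)}{\log\log(1/\epsilon)},&\rho\le1,\\[2mm]\log^*(1/\epsilon)+O(1),&\rho>1.\end{cases}$$
◇

In overload, each additional slot is given to a smaller family of more popular contents. These use the bandwidth that the earlier slots left idle, and each slot gains one exponentiation. The proof, including the matching lower bound, is in Appendix C.

## VII. Conclusion

In the class model, the optimal loss is governed by two elementary events: a content exhausts its boxes, or a box sees too few requests. Below capacity the first event determines the necessary storage up to an additive constant, for every popularity vector. For Zipf popularities in overload, the most popular contents make the second event rare at very little cost in storage.

Several questions remain open. We have not found the leading constant in Theorem 1(iii) when $\alpha_1\nu_1<U$, or an analogue of Theorem 2 for $\rho\ge1$. Our constant $K$ is very large, so the results give no numerical guarantee for small caches. For $\rho\ge1$ we have not bounded the number of moves per request.

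## Appendix

### A. Proof of Lemma 2

Put $x_0=e^{-180}$ and $A=2(1+\alpha)/y$. We take $K$ large in terms of $\alpha$ and $y$; in particular $K\ge4e/x_0$ and $e^K\ge2\alpha$. There are four stages.

*1) Global estimates.* A set $T$ of $xB$ boxes owns at most a fraction $\min(2x,(1+x)/2)$ of the slots of each pool. Hence
$$\Pr(\Gamma(S)\subseteq T)\le\min\big(2x,(1+x)/2\big)^{d(S)}.\tag{6}$$
Take a union bound over $S$ and $T$. The probability that some $S$ has $|\Gamma(S)|\le(1-y)B$ and $d(S)>AB$ is at most
$$2^{(1+\alpha)B}e^{-yAB/2}=(2/e)^{(1+\alpha)B}.$$
If $d(S)\le AB$, then $\nu(S)\le AB/K$. For large $K$ this gives
$$\Pr(N(S)\ge x_0B/2)\le\Big(\frac{2eA}{Kx_0}\Big)^{x_0B/2}\le4^{-\alpha B}.$$
So w.h.p. every $S$ with $|\Gamma(S)|\le(1-y)B$ satisfies
$$d(S)\le AB,\qquad N(S)<x_0B/2.\tag{7}$$
This proves (i).

*2) Connected sets.* Call $S$ connected if the placement graph on $S\cup\Gamma(S)$ is connected. Write $k=|S|$, $v=d(S)$ and $t=|\Gamma(S)|$. Then $v\ge Kk$, and connectivity gives $j:=v-k+1-t\ge0$. By (6) and the inequality $v^{k-1}\le(k-1)!\,e^v$,
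$$\Pr(S\text{ connected},\,|\Gamma(S)|=t)\le\binom Bt\Big(\frac{2t}B\Big)^v\le(2e)^v\Big(\frac tB\Big)^{k-1+j}\le\frac{e^{3v}(k-1)!}{B^{k-1}}\Big(\frac tB\Big)^j.\tag{8}$$

Let $v_0=1+\frac1{20}\log(1/q)$. Call a connected set *exceptional* in either of two cases:

(a) $v>v_0$ and $t\le x_0B$, and either $t\le v/2$ or $N(S)\ge v/4$;

(b) $v\le v_0$, $N(S)\ge Ut$ and $(k,j)\ne(1,0)$.

Let $V$ be the sum of $d(S)$ over all exceptional sets.

*3) The mean of $V$.* There are at most $(\alpha B)^k/k!$ sets of size $k$.

Consider case (a). If $t\le v/2$, then $j\ge v/4$ and $(t/B)^j\le e^{-45v}$. Otherwise we use the independence of $N$ and the placement, together with
$$\Pr(N(S)\ge v/4)\le(4e/K)^{v/4}\le e^{-45v}.$$
Sum (8) over $t\le v$ and multiply by $v$. Since $v^2e^{-42v}\le e^{-40v_0}e^{-Kk}$, case (a) contributes at most
$$Be^{-40v_0}\sum_{k\ge1}(\alpha e^{-K})^k\le q^2B.$$

Consider case (b). By (8), the sets with $j\ge1$ contribute at most a constant that depends on $\alpha$ and $v_0$. If $j=0$ and $k\ge2$, then
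$$\sum_{c\in S}(Ud_c-N_c)\le U(v-t)=U(k-1).$$
The summands are nonnegative, so at least two of them are at most $U$. By (1), the probabilities of this event, summed over all sets of size $k$, total at most $\frac12(qB)^2(\alpha B)^{k-2}/(k-2)!$. Since $k\le v_0/K$, we have $\alpha^{k-2}\le2^{2-k}e^{v_0}$. These sets therefore contribute at most
$$\tfrac12v_0e^{4v_0}q^2B\sum_{k\ge2}(k-1)2^{2-k}=2v_0e^{4v_0}q^2B\le e^{5v_0}q^2B=e^5q^{7/4}B.$$
As $1+e^5<150$, the bound on $\mathbb EV$ follows.

*4) Decomposition.* Both $d$ and $\Delta$ are nonnegative and additive over the connected components of $S$. The exceptional components have at most $V$ replicas in total. Let $S'$ be a component that is neither exceptional nor a single element of $Z$. At least one of the following applies to it.

- If $t>x_0B$, then (7) gives $\Delta(S')\ge x_0B/2\ge x_0v/(2A)$.
- If $t\le x_0B$ and $v>v_0$, then $t>v/2$ and $N(S')<v/4$, so $\Delta(S')\ge v/4$.
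- If $v\le v_0$, then $\Delta(S')=0$ would force $(k,j)=(1,0)$, making $S'$ a single element of $Z$. So $\Delta(S')\ge1\ge v/v_0$.

For large $K$ we have $\lambda\ge\max(2A/x_0,4,v_0)$, so $v\le\lambda\Delta(S')$ in each case. Summing over the components proves (ii). ∎

### B. Proof of Theorem 1, Parts (ii) and (iii)

*1) Boxes that lack requests.* We first bound $X$.

**Lemma 3.** Consider a pooled random placement in the class model with all $d_c=O(M)$. Suppose that the replicas of class 1 exactly fill one pool, that $d_c\le2M/\alpha_1$ in class 1, and that each box has at least $0.9M$ slots in this pool. Let $N$ be a demand vector with $\mathbb Ee^{-3N_c}\le e^{-0.9\nu_1}$ in class 1. There is $y=y(\alpha_1,\nu_1,U)$ such that, for large $M$, w.h.p.
$$X\le\sum_b\mathbb E\big[(U-N(\mathcal J_b))^+\mid\text{placement}\big]+Be^{-1.2\nu_1M}.$$
◇

*Proof.* Put $\delta=2^{-13}\min(\alpha_1,1)$ and $k_1=\lfloor\delta B/M\rfloor$. Let $|R|=k\le k_1$ and $w=Mk/B$. Reveal the class 1 slots of $R$ one at a time. Each repeats an earlier content with conditional probability at most
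$$\frac{Mk\cdot2M/\alpha_1}{0.9MB-Mk}\le\frac{4w}{\alpha_1}.$$
If $R$ holds fewer than $0.8Mk$ distinct class 1 contents, there are at least $Mk/10$ repeats. For large $M$, the probability that this happens for some $R$ of size $k$ is at most
$$\Big[\frac{eM}w\Big(\frac{2^{12}w}{\alpha_1}\Big)^{M/10}\Big]^k\le w^k.$$
Each term $w^k$ is at most $\delta^k$ and tends to zero as $B\to\infty$. So their sum over $1\le k\le k_1$ tends to zero.

Fix a placement with no such $R$. Markov's inequality gives
$$\Pr(N(\mathcal J(R))\le a)\le e^{3a-0.72\nu_1M|R|}\qquad(|R|\le k_1).\tag{9}$$
There are $\exp(O(B\log M/M))$ sets of size $k_1$. By (9), for large $M$, w.h.p. all of them have $N(\mathcal J(R))>\nu_1\delta B/10$, and then so do all larger sets. Take $y=\min(\nu_1\delta/(10U),1/2)$. It follows that w.h.p. $X\le X'$, where $X'$ is the same maximum taken over $|R|\le k_1$.

Call two boxes adjacent if they share a content. This graph has degrees $O(M^2)$, so it has at most $B\cdot O(M^2)^k$ connected sets of size $k$. The quantity $U|R|-N(\mathcal J(R))$ is additive over the components of $R$. Single boxes contribute at most $\sum_b(U-N(\mathcal J_b))^+$ to $X'$. By (9), larger components contribute in expectation at most
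$$B\sum_{k\ge2}Uk\big(O(M^2)e^{3U-0.72\nu_1M}\big)^k\le\tfrac12Be^{-1.2\nu_1M}.$$
Finally, $X'$ is 1-Lipschitz in each $N_c$. The Efron–Stein inequality gives $\operatorname{Var}X'\le\sum_c\operatorname{Var}N_c=O(B)$, and Chebyshev's inequality finishes the proof. ∎

We will bound the sum in Lemma 3 as follows. For a capped rule and any $S\subseteq\mathcal J_b$,
$$\mathbb E\big[(U-N(\mathcal J_b))^+\mid\text{placement}\big]\le\frac{g(\sum_{c\in S}\theta_c\nu_c)}{\prod_{c\in S}\Pr(\mathrm{Poi}(\theta_c\nu_c)\le k_c)}.\tag{10}$$
If the caps in $S$ are at least $\sqrt M$, the denominator tends to one as $M\to\infty$. For fixed $M$, the expected number of boxes holding two copies of a content is bounded in $B$ in the placements below. Such boxes can be neglected.

*2) The minimizers of $\Psi$.* By (3), the choice $\bar d_i=(1+\eta)\nu_1M/(U\log M)$ for $i\ge2$ gives
$$\log\Psi\le-\nu_1M+(1+\eta)\kappa M/\log M+O(\log M)$$
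for every fixed $\eta>0$. At a minimizer, $f_i(\bar d_i)\le\Psi/\alpha_i$ therefore forces $\bar d_i\ge(1-o(1))\nu_1M/(U\log M)$. We also have
$$\log\Psi\ge-\nu_1M+\sum_i\alpha_i(\nu_1-\nu_i)\bar d_i.$$
These inequalities prove the expansion in (ii). They also show that $\bar d_i\sim\nu_1M/(U\log M)$ for $i\ge2$, and hence $\alpha_1\bar d_1\sim M$.

Fix a minimizer and write
$$F=\sum_i\alpha_if_i(\bar d_i),\qquad\sigma=\sum_i\alpha_i\nu_i\bar d_i,\qquad G=g_M(\sigma)\ge e^{-\nu_1M}.$$

*3) Rounding the composition of the boxes.* Fix $\eta\in(0,1)$. Consider the lattice $\{z\in\mathbb Z^I:\sum_iz_i=0\}$, and call $\sum_iz_i\nu_i$ the value of $z$. For $I\ge2$, run Euclid's algorithm on a basis. At each step, take the basis vector whose value has the smallest nonzero modulus $a$. Subtract multiples of it from the others, until their values have modulus at most $a/2$.

If the values form a group $h\mathbb Z$, we end with one basis vector of value $\pm h$ and all others of value zero. Otherwise the algorithm never ends, and all the values tend to zero. In that case, stop when their moduli sum to at most $\eta$.

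Express $(\alpha_i\bar d_i)_i-(M,0,\dots,0)$ in this basis. Round each coefficient up or down at random, without bias. Adding back $(M,0,\dots,0)$ gives an integer vector $m$ with
$$\sum_im_i=M,\qquad\mathbb Em_i=\alpha_i\bar d_i,\qquad|m_i-\alpha_i\bar d_i|=O_\eta(1).$$
In the first case $\sum_im_i\nu_i$ lies on two adjacent points of $\nu_1M+h\mathbb Z$, and in the second it is within $\eta$ of $\sigma$. In both cases $\mathbb Eg(\sum_im_i\nu_i)\le e^\eta G$. For $I=1$ take $m=M$.

Use one pool per class. Give the boxes the compositions $m$ in proportions equal to their probabilities, up to a bounded number of boxes. Share the slots of each pool as evenly as possible among its contents. For large $M$ this is a $K(\alpha,y)$-rich pooled random placement of the kind required in Lemma 3. It satisfies $B^{-1}\sum_c\nu_cE(\nu_c,Ud_c)=F+o_B(1)$.

*4) Critical load.* Let $\rho=1$. Take $k_c=Ud_c$ and a common retention probability $\theta$. Choose the largest $\theta\le1$ for which $\mathbb EN(\mathcal C)\le(U-e^{3\eta}G)B$. Then
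$$\mathbb EN(\mathcal C)/B=U-\max(F,e^{3\eta}G)+o_B(1).$$
Since $\mathbb EN(\mathcal C)\le\theta UB$, we have $1-\theta=O(\Psi)$ for large $B$. As $1-e^{-3}>0.9$, the condition on $N$ in Lemma 3 holds for large $M$. Also $g(\theta x)\le(1+o(1))g(x)$ uniformly for $x\le\nu_1M$. Lemma 3, (10) and Stage 3 now give $X\le e^{2\eta}GB$ w.h.p., for large $M$.

By (4), condition (1) holds with $q=O(M^U\Psi)$, so $q^{7/4}=o(\Psi)$. Proposition 2 yields
$$\phi^*(M)\le\max(F,e^{3\eta}G)+o(\Psi)\le(e^{3\eta}+o(1))\Psi.$$
Since $\eta$ is arbitrary, (ii) follows.

*5) Overload.* If $\alpha_1\nu_1\ge U$, serve only $UB/\nu_1$ contents of class 1. This is a critical system with one class, for which $\Psi(M)=g(\nu_1M)$ when $M$ is large. Part (ii) gives the claim.

Now suppose that $\alpha_1\nu_1<U<\sum_i\alpha_i\nu_i$. Choose a constant $k_0$ with
$$\alpha_1\nu_1+\sum_{i\ge2}\alpha_i\nu_i(1-E(\nu_i,k_0))>U.$$
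Take $y$ from Lemma 3 and $K=K(\alpha,y)$. Give every content outside class 1 the cap $k_0$, a common retention probability $\theta$, and
$$\big\lceil\max\{k_0+2,\ K(1+\nu_1),\ 1/(\alpha-\alpha_1)\}\big\rceil$$
replicas. These replicas fill one pool, whose slots are spread as evenly as possible over the boxes. The other $M-O(1)$ slots of each box form a second pool, shared evenly within class 1. In class 1 take $\theta_c=1$ and $k_c=U(d_c-2)$.

Apply Lemma 3, and (10) with $S$ the class 1 contents of the box. They give $X\le\xi B$ w.h.p., where $\xi=O(g(\nu_1M))$ does not depend on $\theta$. For large $M$, the mean $\mathbb EN(\mathcal C)/B$ is below $U-2\xi$ at $\theta=0$ and above $U$ at $\theta=1$. Choose $\theta$ so that it equals $U-2\xi$. Proposition 2 with arbitrarily small $q$ gives $\phi^*(M)\le2\xi$. ∎

### C. Proof of Theorem 3

Write $L=\log(1/\epsilon)$ and $a=\rho U(1-s)\alpha^{s-1}$. For large $B$,
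$$a(B/c)^s\le\nu_c\le2a(B/c)^s.\tag{11}$$
It follows that the contents with $\nu_c>z$ have total rate at most $a'z^{1-1/s}B$, for a constant $a'$.

*1) Lower bound for $\rho\le1$.* All rates are at least $\nu_-=a\alpha^{-s}$. Lemma 1(a) and (F1) give $\phi\ge\alpha\nu_-E(\nu_-,U\lceil M/\alpha\rceil)$. By Stirling's formula, $M^*(\epsilon)\ge(1-o(1))\alpha L/(U\log L)$.

*2) Lower bound for $\rho>1$.* Put $z_0=0$ and $z_{j+1}=\exp(A'(z_j+1)^2)$, where $A'\ge4$ is a large constant. Then $z_j\ge j$ and
$$a'z_{j+1}^{1-1/s}\le e^{-2(z_j+1)^2}\le2^{-j-2}e^{-jz_j}.$$
For a given box, let $p_j$ count its contents of rate at most $z_j$. Take the first $j\ge0$ with $p_{j+1}\le j$. Then $j\le M$, and minimality gives $p_j=p_{j+1}=j$. So the contents of rate at most $z_{j+1}$ in this box have total rate at most $jz_j$.

Some value of $j$ is selected by at least $2^{-j-1}B$ boxes. Lemma 1(b) with $H=\{c:\nu_c>z_{j+1}\}$ gives
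$$\phi\ge2^{-j-2}e^{-jz_j}\ge1/z_{M+1}.$$
The numbers $w_j=3A'(z_j+1)^2$ satisfy $w_{j+1}\le e^{w_j}$. Hence $\log^*z_{M+1}\le M+O(1)$, and $M^*(\epsilon)\ge\log^*(1/\epsilon)-O(1)$.

*3) Choice of caps, and the case $\rho<1$.* For $\rho\le1$, put $\tau=\log(L/\log L)$ and
$$k_c=\big\lceil(L+\log(2U)+\nu_ce^\tau)/\tau\big\rceil.$$
By (F1) and the Chernoff bound, $E(\nu_c,k_c)\le\exp(\nu_ce^\tau-\tau k_c)\le\epsilon/(2U)$. Moreover
$$\frac1{UB}\sum_ck_c=(1+o(1))\frac{\alpha L}{U\log L}.$$
For $\rho<1$, Theorem 2 with $d_c^0=\lceil k_c/U\rceil$ completes the proof.

For $\rho>1$, put $k_c=\lceil\nu_c\max(2,\rho/(\rho-1))\rceil$. Then $\sum_ck_c=O(B)$, and Markov's inequality gives $E(\nu_c,k_c)\le1-1/\rho$.

From now on $\rho\ge1$. In both cases $k_c\ge2\nu_c$, and retaining all requests gives $\mathbb EN(\mathcal C)\ge(U-\epsilon/2)B$. Choose a common retention probability $\theta$ with $\mathbb EN(\mathcal C)=(U-\epsilon/2)B$. Then $\theta\ge1/(2\rho)$.

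*4) The placement.* Put $\gamma=a2^{-s}/(16\rho U)$. Let $r_1$ be a large integer, not depending on $\epsilon$, and define
$$r_{j+1}=\lfloor e^{\gamma r_j^s}/4\rfloor.$$
We take $r_1$ large enough that the following hold:

- $r_1\ge\max(8,2/\alpha)$ and $\gamma r_1^s\ge e^2$;
- the contents of rank at most $2B/r_1$ have total rate at most $UB/10$;
- $r_{j+1}\ge2r_j$ for all $j$, and the numbers $w_j'=\gamma s\,r_j^s/2$ satisfy $w'_{j+1}\ge e^{w_j'}$.

Let $m$ be the least integer with $r_{m+1}\ge4U/\epsilon$. The last condition gives $m\le\log^*(1/\epsilon)+O(1)$.

Put $y=1/r_1$ and $K=K(\alpha,y)$. Pool 0 has the same number of slots in every box. It receives $\lceil k_c/U\rceil+2+\lceil K(1+\nu_c)\rceil$ replicas of each content $c$.

For $1\le j\le m$, *level $j$* consists of $\lfloor B/r_j\rfloor$ contents with ranks in $(B/r_j,2B/r_j]$. The levels are disjoint. Pool $j$ has one slot per box and receives $r_j$ further replicas of each level $j$ content $c$. Let $Q_c$ be the group of boxes that receive these replicas. The groups of one level are disjoint and miss fewer than $r_j$ boxes.

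The storage per box is $\sum_ck_c/(UB)+m+O(1)$, which matches the theorem both for $\rho=1$ and for $\rho>1$. The placement is $K$-rich, and $k_c\le U(d_c-2)$. By Proposition 2, it remains to show that $X\le\epsilon B/4$ w.h.p.

*5) Reduction to a small set of boxes.* Let $\mathcal C_0$ be the set of contents in no level. Define
$$Y_0(R)=U|R|-N(\mathcal J(R)\cap\mathcal C_0),\qquad Y(R)=Y_0(R)-\sum_{c\notin\mathcal C_0:\ Q_c\cap R\ne\emptyset}N_c.$$
Then $X\le\max_{|R|\le yB}Y(R)$.

Let $W_0$ maximize $Y_0$ over $|R|\le2yB$, with a fixed rule for ties. By Chebyshev's inequality, $N(\mathcal C_0)\ge0.6UB$ w.h.p. If $yB\le|R|\le2yB$, apply Lemma 2(i) to $\mathcal C_0\setminus\mathcal J(R)$. This gives
$$Y_0(R)\le UB/4-0.6UB+B/8<0=Y_0(\emptyset).$$
So $|W_0|<yB$ w.h.p. The function $Y_0$ is supermodular. Hence, for $|R|\le yB$,
$$Y_0(R\cap W_0)\ge Y_0(R)+Y_0(W_0)-Y_0(R\cup W_0)\ge Y_0(R).$$
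It follows that $Y(R\cap W_0)\ge Y(R)$, so only subsets of $W_0$ matter.

*6) One exponentiation per level.* Given $W_{j-1}$, call a level $j$ group *good* if $U|Q_c\cap W_{j-1}|\le N_c$. Obtain $W_j$ by deleting all good level $j$ groups from $W_{j-1}$. Deleting a good group from a set $R\subseteq W_{j-1}$ cannot decrease $Y(R)$. Consequently $X\le U|W_m|$ w.h.p.

We show by induction that $|W_j|\le B/r_{j+1}$ w.h.p. The case $j=0$ is Stage 5. The set $W_{j-1}$ is independent of pool $j$ and of the level $j$ demands. Condition on it, and assume $|W_{j-1}|\le B/r_j$. For $c$ in level $j$ and $i=\lceil\gamma r_j^s\rceil$,
$$\Pr\big(|Q_c\cap W_{j-1}|\ge\gamma r_j^s\big)\le\binom{r_j}i r_j^{-i}\le\frac1{i!}\le e^{-\gamma r_j^s}.$$
By (11), $\theta\nu_c\ge8U\gamma r_j^s$. Since $k_c\ge2\nu_c$, the event on which $N_c$ is conditioned has probability at least $1/2$. Therefore
$$\Pr(N_c<U\gamma r_j^s)\le2e^{-\theta\nu_c/8}\le2e^{-\gamma r_j^s}.$$
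So a group fails to be good with probability at most $3e^{-\gamma r_j^s}$.

The groups have bounded size, so the joint law of two of them is within total variation distance $O(1/B)$ of independence. By Chebyshev's inequality, w.h.p. the number of boxes outside the good groups is at most
$$\big(3e^{-\gamma r_j^s}+o_B(1)\big)B\le B/r_{j+1}.$$
This completes the induction. Since $m$ does not depend on $B$, we conclude that w.h.p. $X\le UB/r_{m+1}\le\epsilon B/4$. ∎
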